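# Independent Component Analysis under Sample Selection Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

Independent component analysis (ICA) recovers latent sources from their linear mixtures. Its guarantees require a representative sample, because selection makes independent sources dependent. We study ICA when units enter the sample with unknown probabilities that depend arbitrarily on their values but differ by at most a factor $\Gamma$. For sources with densities, we determine exactly when the mixing matrix is identifiable. Identifiability fails if two sources are Gaussian up to a bounded factor, or if one source is bounded and the density of another changes by only a bounded factor under small shifts. It holds in all other cases. For bounded sources with polynomial mass near their endpoints, we give an algorithm that recovers every component to accuracy $\varepsilon$, with sample size and running time polynomial in the dimension, $\Gamma$, and $1/\varepsilon$. For standard unbounded sources, such as Laplace sources, we prove that the sample size must be exponential in $1/\varepsilon$.

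## 1 Introduction

Separating observed signals into independent sources is a basic task in signal processing [2], learning theory [7], and causal discovery [16]. It rests on two classical results. The mixing matrix is identifiable if at most one source is Gaussian [2, 4], and it can be learned in polynomial time [7, 8].

Both results assume that the data represent the population. Often they do not. Patients enter a registry because of their symptoms, and respondents answer a survey depending on the quantities it measures. Such selection makes the sources dependent and distorts the moments on which ICA algorithms rely.

A common way to model unknown selection is to bound how much the selection probabilities vary [1, 9, 15]. Recent work studies the complexity of estimating Gaussian models under this assumption [5, 20]. Diakonikolas, Kane, and Pittas [5] leave open the sample and computational complexity of other statistical tasks. For ICA, even a characterization of identifiability has, to our knowledge, been missing.

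In this paper, we settle identifiability for all sources with densities and give a polynomial-time algorithm for bounded sources. The characterization contains a new obstruction: a bounded source can be hidden inside a source with exponential or heavier tails. The algorithm imposes moment constraints that hold under every reweighting of the sample, so it never estimates the selection probabilities. Its error vanishes at a polynomial rate even if $\Gamma$ grows polynomially with the dimension. In particular, it learns a parallelepiped from any density within a polynomial factor of uniform. Lower bounds show that polynomial rates are impossible for standard unbounded sources.

## 2 Preliminaries

We first introduce the model, then state the two questions and review earlier work.

### 2.1 Setup

The population is $X=AS\sim P$, where $A\in\mathbb R^{d\times d}$ is invertible and the sources $S_1,\dots,S_d$ are independent. Both $A$ and the laws of the sources are unknown. We observe independent draws from a *$\Gamma$-biased version* of $P$, that is, a law $Q$ with
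$$\Gamma^{-1}P\le Q\le \Gamma P. \tag{1}$$
Condition (1) holds if each unit is kept with probability $\pi(X)$, where $\sup\pi/\inf\pi\le\Gamma$. It also follows from a bound on the odds ratio of selection [9]. We write $\mu\asymp\nu$ if $C^{-1}\nu\le\mu\le C\nu$ for some finite $C$.

### 2.2 Problem Formulation

The order and scale of the sources cannot be recovered. We call a matrix *monomial* if it has exactly one nonzero entry in each row and column.

**Definition 1.** (Identifiability.) The matrix $A$ is *identifiable under selection bias* if $A'^{-1}A$ is monomial for every ICA model $A'S'$ that shares a $\Gamma$-biased version with $AS$ for some finite $\Gamma$.

Two models share such a version exactly when $\mathrm{law}(AS)\asymp\mathrm{law}(A'S')$.

**Definition 2.** (Accuracy.) Vectors $\hat w_1,\dots,\hat w_d$ are *$\varepsilon$-accurate* if, after reordering and rescaling them, $\|A^\top\hat w_j-e_j\|_2\le\varepsilon$ for all $j$.

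We ask which sources make $A$ identifiable, and when $\varepsilon$-accurate vectors can be computed in polynomial time.

### 2.3 Related Work

**Independent component analysis.** Classical identifiability follows from the Darmois–Skitovich theorem [2, 4]. Our proof adapts its finite-difference method and, like Theis [17], works with log-densities. Polynomial-time algorithms [7, 8] use moments or characteristic functions of the population. Robust algorithms tolerate a small corruption in total variation, with an error that depends on its size [11, 13]. The closest is that of Jia, Kothari, and Vempala [11] for uniform sources. Under (1), the total variation distance can approach one, and we require vanishing error.

Bounded component analysis [3, 6, 10] uses the shape of the support instead of independence. It already gives identifiability when all sources are bounded, and it motivates our determinant objective. Its criteria are nonconvex, and we know of no polynomial-time guarantee for them in our setting.

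**Estimation under selection bias.** Bounded selection generally identifies a mean only up to an interval [1]. Ma et al. [15] show that Gaussian means can nevertheless be estimated consistently. The rates are logarithmic, and there is evidence that efficient algorithms need a power of $d$ that grows as the target error shrinks [5, 20]. In causal discovery, Zhang et al. [22] study identifiability when selection depends only on the effect variable. We bound the strength of selection but let it depend on all variables.

## 3 Identifying Independent Components under Sample Selection Bias

We characterize identifiability (Section 3.1) and then examine what it implies for estimation (Section 3.2).

### 3.1 Characterization of Identifiability

**Definition 3.** (Types of sources.) A source with density $p$ is

- *Gaussian-like* if its law is $\asymp$ a nondegenerate Gaussian law;
- *shift-stable* if there is a $C$ such that, for every $|t|\le1$, $p(\cdot-t)\le Cp$ almost everywhere;
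- *bounded* if it has compact support.

Laplace, logistic, and Student sources are shift-stable.

**Theorem 1.** (Identifiability under selection bias.) *Suppose every source has a Lebesgue density. Then $A$ is identifiable under selection bias if and only if neither of the following holds:*

*(a) two sources are Gaussian-like;*

*(b) one source is bounded and another is shift-stable.*

The proof is in Appendix A.1. It needs no smoothness, moment, or support assumption. For example, uniform sources can be separated, and so can Laplace sources, but a model containing both is not identifiable.

Theorem 1 also applies to causal discovery. In a linear acyclic model $X=MX+S$, knowing $A=(I-M)^{-1}$ up to a monomial factor determines $M$ [16]. Unless (a) or (b) holds, the causal graph and all its coefficients therefore remain identifiable under bounded selection on all variables.

### 3.2 Consistency and Its Rate

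**Proposition 1.** (Consistent estimation.) *Suppose the sources have densities, $A$ is identifiable, and an upper bound on $\Gamma$ is known. There is an estimator that, almost surely, is $\varepsilon$-accurate for every $\varepsilon>0$ once the sample is large enough.*

The proof is in Appendix A.2. The next result shows that convergence can be very slow.

**Theorem 2.** (Lower bounds.) *Let $d=2$ and $\varepsilon\le1/10$. Suppose an estimator based on $n$ samples is $\varepsilon$-accurate with probability at least $2/3$, for every rotation $A$ and every $\Gamma$-biased version.*

1. *If both sources have density proportional to $e^{-|s|^r}$ with $r\ge1$, then $n\ge c\,\Gamma^{c/\varepsilon}$, where $c>0$ depends only on $r$.*
2. *If both sources are uniform on $[-\frac12,\frac12]$ and $\Gamma\ge2$, then $n\ge c\,\Gamma/\varepsilon$ for an absolute $c>0$.*

The proof is in Appendix A.3. The sources in part 1 are identifiable for $r\ne2$, yet they require exponentially many samples. Part 2 shows that, for bounded sources, a polynomial dependence on $\Gamma$ and $1/\varepsilon$ cannot be avoided. We now attain such a dependence.

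## 4 Recovering Independent Components in Polynomial Time

We derive a moment inequality that selection cannot destroy (Section 4.1) and build the algorithm on it (Section 4.2).

**Assumption 1.** After rescaling the columns of $A$, each $S_j$ lies in an interval of length one. For known constants $\kappa\in(0,1]$ and $\alpha\ge0$, and for each endpoint, $S_j$ is within $t$ of that endpoint with probability at least $\kappa t^\alpha$, for all $t\in(0,1]$.

This covers uniform, beta, and finitely supported sources. The sources may have different laws, and we impose no condition on their kurtosis.

### 4.1 Worst-Case Moment Constraints

We pair $2n$ observations and take differences $x_i=Az_i$, $i\le n$. Let $P_Z$ be the law of $Z=S-\tilde S$, where $\tilde S$ is an independent copy of $S$. The $z_i$ are drawn from a $\Lambda$-biased version $Q_Z$ of $P_Z$, with $\Lambda=\Gamma^2$. The coordinates of $Z$ are independent, symmetric, and in $[-1,1]$, and
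$$P_Z(Z_j\ge1-s)\ge\varphi(s):=\kappa^2(s/2)^{2\alpha}\qquad(0<s\le1).$$

We fix the constants
$$\sigma^2=\frac{\varphi(1/2)}2,\qquad c_0=\frac\sigma2,\qquad \delta=\Big(\frac{c_0}{80}\Big)^2,\qquad \eta=\Big(\frac{\delta^4}{336}\Big)^2 .$$
By decreasing $\varepsilon$, we may assume $\varepsilon\le\eta/(Cd^C)$ for a large absolute constant $C$. We then set
$$t=\frac{c_0^3\,\varepsilon}{55d^3},\qquad \theta=\frac{5\sqrt d\,t}{c_0},\qquad \rho=\frac{\sigma^4\varphi(t)^2}{24\Lambda^3d}.$$

A *pseudo-expectation* of degree $4\ell$ is a linear functional $\tilde{\mathbb E}$ on polynomials of degree at most $4\ell$, with $\tilde{\mathbb E}1=1$ and $\tilde{\mathbb E}f^2\ge0$. It satisfies the Cauchy–Schwarz inequality. For fixed $\ell$, these functionals are described by a semidefinite program of polynomial size. We call a pseudo-expectation in $w\in\mathbb R^d$, and possibly further variables, *admissible* if
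$$\tilde{\mathbb E}\langle w,x_i\rangle^{4\ell}\le1\qquad\text{for all } i\le n. \tag{2}$$
Equivalently, the $4\ell$-th moment is at most one under the worst reweighting of the sample. Every distribution over the rows of $A^{-1}$ is admissible.

Our algorithm is equivariant under invertible linear maps of the data. **We therefore analyze it with $A=I$**, so that $x_i=z_i$ and the rows to be found are $\pm e_j$. Define
$$\psi(w)=\|w\|^4+2\sum_{j\ne k}w_j^2w_k^2,$$
where the sum is over ordered pairs and $\|\cdot\|$ is the Euclidean norm. On the unit sphere, $\psi\ge1$, with equality only at the vectors $\pm e_j$.

**Lemma 1.** (Regular samples.) *There is an $\ell\ge2$, depending only on $\kappa$ and $\alpha$, such that the following holds with probability at least $1-\beta/2$ once $n\ge\mathrm{poly}(d,\Gamma,1/\varepsilon,1/\beta)$:*

1. *Every admissible $\tilde{\mathbb E}$ satisfies $\tilde{\mathbb E}\psi(w)\le1+\eta$.*
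2. *The empirical frequency of every intersection of two halfspaces is within $\rho$ of its probability under $Q_Z$.*
3. *For all $j$ and $w$, with $w_{-j}$ denoting $w$ without its $j$-th coordinate,*
$$\max_{i:\,z_{ij}\ge1-t}|\langle w,z_i\rangle|\ \ge\ (1-t)|w_j|+c_0\|w_{-j}\|\ \ge\ c_0\|w\|. \tag{3}$$

The proof is in Appendix A.4. We call such a sample *regular*. The degree $\ell$ depends on neither $\Gamma$ nor $\varepsilon$, which is why the algorithm is polynomial in both.

### 4.2 Recovery Procedure

Algorithm 1 finds one row of $A^{-1}$ per round. Steps 1–5 produce a rough estimate of a new column of $A$. Step 6 turns it into a precise row, and Step 7 discards false candidates. Step 2 is analyzed with the optimality condition of D-optimal design [12]. Step 4 is the Gaussian rounding of Ma, Shi, and Steurer [14].

**Algorithm 1.** Start with $\mathcal W=\emptyset$. Repeat the following $d$ times, with $m=d-|\mathcal W|$, and return $\mathcal W$.

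1. Let the columns of $V\in\mathbb R^{d\times m}$ be a basis of $\mathcal W^\perp$. Write $v=V^\top w$.
2. Maximize $\log\det N$, where $N=m\,\tilde{\mathbb E}[vv^\top]$, over admissible $\tilde{\mathbb E}$. Set $J=N^{-1/2}$.
3. Maximize $\tilde{\mathbb E}\langle Jb,v\rangle$ over admissible $\tilde{\mathbb E}$ in $(w,b)\in\mathbb R^d\times\mathbb R^m$ that vanish on multiples of $\|b\|^2-1$ and satisfy $\tilde{\mathbb E}[bb^\top]=I/m$. Set $T=m\,\tilde{\mathbb E}[b^{\otimes4}]$.
4. Draw $(2d)^{C/\delta^2}\log(2/\beta)$ matrices $G$ with independent standard Gaussian entries. For each, take a top unit eigenvector of $T(G):=m\,\tilde{\mathbb E}[(b^\top Gb)\,bb^\top]$ as a candidate.
5. Start with $O=\emptyset$. While the normalized projection $o$ of some candidate onto $O^\perp$ satisfies $\langle T,o^{\otimes4}\rangle\ge1-41\delta$, add $o$ to $O$.
6. For each $o\in O$, put $u=VJo$ and maximize $\langle u,w\rangle$ subject to $|\langle w,x_i\rangle|\le1$ for all $i$.
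7. Add to $\mathcal W$ one solution $w$ that passes the following tests, where $\mathcal I=\{i:|\langle w,x_i\rangle|\ge1-\theta\}$:
   - (T1) $|\mathcal I|\ge n\varphi(t)/(2\Lambda)$;
   - (T2) every $x_i$ lies in $(\sqrt d/c_0)\,\mathrm{conv}\{\pm x_k:k\in\mathcal I\}$;
   - (T3) $\max_i|\langle w\pm\hat w,x_i\rangle|\ge c_0/2$ for all $\hat w\in\mathcal W$ and both signs.

**Lemma 2.** (Rough recovery.) *Suppose the sample is regular and $\mathcal W$ consists of one vector within $\varepsilon$ of $\pm e_j$ for each $j$ in a set $F\subsetneq[d]$. With probability at least $1-\beta/(2d)$, some $u$ in Step 6 is within $c_0/4$ of $\pm e_j$ for some $j\notin F$.*

**Lemma 3.** (Refinement and verification.) *Suppose the sample is regular.*

1. *If $u$ is within $c_0/4$ of $\pm e_j$, then every solution in Step 6 is within $4t/c_0$ of $\pm e_j$ and passes (T1) and (T2).*
2. *Every $w$ that is feasible in Step 6 and passes (T1) and (T2) is within $\varepsilon$ of some $\pm e_j$.*

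The proofs are in Appendices A.5 and A.6. Together, the lemmas give our algorithmic result.

**Theorem 3.** (Polynomial-time recovery.) *Under Assumption 1, Algorithm 1 returns $\varepsilon$-accurate vectors with probability at least $1-\beta$, for every $\Gamma$-biased version of $P$. It uses at most $(2d\Gamma/(\varepsilon\beta))^{C'}$ samples and arithmetic operations, where $C'$ depends only on $\kappa$ and $\alpha$.*

The proof is in Appendix A.7. The bounds do not depend on the condition number of $A$.

## 5 Conclusion

For sources with densities, bounded selection prevents identification of the ICA model in exactly two situations. Bounded sources with polynomial endpoint mass can be recovered in polynomial time, whereas standard unbounded sources need exponentially many samples in $1/\varepsilon$. The exponent in Theorem 3 is very large, so the algorithm establishes tractability but is not practical. Whether all identifiable unbounded sources can be recovered to a fixed accuracy in time polynomial in $d$ remains open.

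## A Mathematical Appendix

### A.1 Proof of Theorem 1

**Each obstruction prevents identification.** It suffices to find a non-monomial invertible $B$ such that $\mathrm{law}(BS)$ is $\asymp$ a product law, and to take $A'=AB^{-1}$.

Under (a), rescale the two sources so that their comparison Gaussians have unit variance, and rotate them by $45^\circ$.

Under (b), let $|S_1|\le R$ and let $S_2$ be shift-stable. The pair $(S_1,S_2+S_1/R)$ has density $p_1(y_1)p_2(y_2-y_1/R)\asymp p_1(y_1)p_2(y_2)$.

**There are no other obstructions.** Suppose $B=A'^{-1}A$ is not monomial and $\mathrm{law}(BS)\asymp\mathrm{law}(S')$. Then the $S'_i$ have densities $p_i'$, and
$$\prod_jp_j(s_j)\asymp\prod_ip_i'((Bs)_i)\qquad\text{for a.e. } s. \tag{4}$$
Write $y=Bs$ and $K=B^{-1}$. We use Steinhaus's theorem: if $E\subseteq\mathbb R$ has positive measure, then $E-E$ contains a neighborhood of zero.

*Step 1: Supports.* Let $E_j$ and $E_i'$ be the sets of Lebesgue density points of $\{p_j>0\}$ and $\{p_i'>0\}$. The density points of a product set form the product of the sets of density points. Density points are also preserved by invertible linear maps and by changes on null sets. Hence (4) gives the exact equality $B\prod_jE_j=\prod_iE_i'$.

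Suppose $E_k\ne\mathbb R$. Choose $i$ with $K_{ki}\ne0$, and let $j\ne k$. Take $s$ and $s+he_j$ in $\prod_lE_l$. Replacing the $i$-th coordinate of $Bs$ by that of $B(s+he_j)$ gives a point of $\prod_lE_l'$. The $k$-th coordinate of its preimage is $s_k+hB_{ij}K_{ki}$. Therefore
$$E_k+B_{ij}K_{ki}(E_j-E_j)\subseteq E_k .$$
If $B_{ij}\ne0$, Steinhaus's theorem forces $E_k=\mathbb R$. So $B_{ij}=0$ for all $j\ne k$. It follows that $y_i=B_{ik}s_k$ and $E_i'\ne\mathbb R$.

The same argument applies with the two models exchanged. Thus the coordinates with $E_k\ne\mathbb R$ correspond bijectively to those with $E_i'\ne\mathbb R$. After reordering and rescaling,
$$s=(u,v),\qquad y=(u,\ Lu+Hv), \tag{5}$$
where $H$ is invertible and all densities in the second block are positive almost everywhere.

*Step 2: Shears.* We claim the following for any split of the coordinates. If $y=(u,v+Lu)$ and $L_{jk}\ne0$, then the source $v_j$ is shift-stable and the source $u_k$ is bounded.

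Let $g$ be row $j$ of $L$, and let $U$ be the first block of $S$. Integrating out the other coordinates of the second block gives
$$p_U(u)\,p_j(y_j-\langle g,u\rangle)\asymp p'_U(u)\,p'_j(y_j).$$
Integrating once more gives $p_U\asymp p_U'$. Hence, for some $C$, the variable $\langle g,U\rangle$ lies almost surely in
$$\mathcal T=\{h:\ C^{-1}p_j'\le p_j(\cdot-h)\le Cp_j'\ \text{a.e.}\}.$$
Since $\langle g,U\rangle$ has a density, $\mathcal T$ has positive measure. For $h\in\mathcal T-\mathcal T$, we have $p_j(\cdot-h)\le C^2p_j$. Steinhaus's theorem and iteration give shift-stability.

Moreover, $\mathcal T$ is bounded, because the mass that $p_j(\cdot-h)$ puts on a fixed bounded interval vanishes as $|h|\to\infty$. A sum of independent variables is bounded only if every summand is. So $U_k$ is bounded, which proves the claim.

If $H$ in (5) is monomial, we can arrange $H=I$. Then $L\ne0$, and the claim gives (b).

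*Step 3: Two mixed rows.* Now suppose that $H$ is not monomial. Fix a typical value of $u$ in (4), and absorb $Lu$ into a translation of $S'$. This reduces the problem to the second block. We may thus assume that $B=H$ and that all densities are positive almost everywhere.

Call row $j$ of $K$ *mixed* if it has at least two nonzero entries. Some row is mixed. If only row $j$ were mixed, then after reordering and rescaling we would have $y_k=s_k$ for $k\ne j$ and $y_j=s_j+\langle g,s_{-j}\rangle$, with $g\ne0$. Step 2 would give a bounded source, contradicting positivity. So at least two rows are mixed. It remains to show that each mixed row belongs to a Gaussian-like source.

*Step 4: Finite differences.* Put $f_k=\log p_k$ and $\Delta_hf=f(\cdot+h)-f$. By (4), for some finite $M$,
$$\Big|\sum_kf_k((Ky)_k)-\sum_i\log p_i'(y_i)\Big|\le M\qquad\text{for a.e. } y.$$
Let $K_{ji}K_{ji'}\ne0$ with $i\ne i'$. Taking differences in $y_i$ and $y_{i'}$, with steps $a$ and $a'$, removes the second sum:
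$$\Big|\sum_k\Delta_{aK_{ki}}\Delta_{a'K_{ki'}}f_k(s_k)\Big|\le4M\qquad\text{for a.e. } s.$$
A further difference in $s_j$ removes all terms with $k\ne j$. Thus $f=f_j$ satisfies, for every $h$,
$$|\Delta_h^3f(x)|\le8M\qquad\text{for a.e. } x. \tag{6}$$

The function $f$ is essentially bounded on every $[-R,R]$. Indeed, choose $D$ such that $\{|f|>D\}\cap[-R,R+3]$ has measure less than $1/3$. By Fubini's theorem, for a.e. $x\in[-R,R]$ there is an $h\in[0,1]$ that satisfies (6) and $|f(x+kh)|\le D$ for $k=1,2,3$. Then $|f(x)|\le7D+8M$.

Whitney's inequality [21] states that a continuous function on a compact interval is within $C_W\sup_{x,h}|\Delta_h^3f(x)|$ of a polynomial of degree at most two, where $C_W$ is absolute. The mollification of $f$ at scale $1/R$ satisfies (6) everywhere. Apply the inequality to it on $[-R,R]$. The resulting polynomials are uniformly bounded on $[-1,1]$, so they converge along a subsequence as $R\to\infty$. The mollifications converge to $f$ almost everywhere.

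Hence $f$ is almost everywhere within $8C_WM$ of a polynomial of degree at most two. Since $e^f$ is integrable, the quadratic coefficient is negative. So $S_j$ is Gaussian-like, and (a) holds. ∎

### A.2 Proof of Proposition 1

For a matrix $W$ with unit rows, let $Q_W$ be the law of $WX$ under $Q$, and let $Q_W^\otimes$ be the product of its marginals. Define
$$D(W,Q)=\sup_I\max\big\{0,\ Q_W(I)-\Gamma^{d+1}Q_W^\otimes(I),\ Q_W^\otimes(I)-\Gamma^{d+1}Q_W(I)\big\},$$
where $I$ ranges over half-open boxes. By (1), the matrix $A^{-1}$ with normalized rows has $D=0$.

Let $\hat W_n$ minimize $D(\cdot,Q_n)$ up to $1/n$, where $Q_n$ is the empirical law. Intersections of $2d$ halfspaces have finite VC dimension. Hence $D(\cdot,Q_n)\to D(\cdot,Q)$ uniformly, almost surely [19], and so $D(\hat W_n,Q)\to0$.

Since $Q$ has a density, each term in the supremum is continuous in $W$. Thus $D(\cdot,Q)$ is lower semicontinuous, and every limit point $W$ of $\hat W_n$ satisfies $Q_W\asymp Q_W^\otimes$. The right side has a density, so $W$ is invertible. By (1) and identifiability, $WA$ is monomial. The matrices with unit rows form a compact set, which completes the proof. ∎

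### A.3 Proof of Theorem 2

Let $P_0$ be the population for $A=I$, and let $P_1$ be the population for the rotation by $4\varepsilon$. Both $4\varepsilon$ and $\pi/2-4\varepsilon$ exceed $2\arcsin\varepsilon$, so no output is accurate for both. Hence $n\,\mathrm{TV}(Q_0,Q_1)\ge1/3$ for all $\Gamma$-biased versions $Q_0$ of $P_0$ and $Q_1$ of $P_1$.

*Part 1.* Differentiating along the rotation gives $|\log(dP_1/dP_0)(x)|\le C_r\varepsilon\|x\|^r$. Let $\mathcal B$ be the disc on which this bound is at most $\log\Gamma$. Take $Q_0=P_0$, and let $Q_1$ equal $P_0$ on $\mathcal B$ and $P_1$ outside it.

Since $\mathcal B$ is rotation invariant, $Q_1$ is a probability law, and it is a $\Gamma$-biased version of $P_1$. Finally, $\mathrm{TV}(Q_0,Q_1)\le P_0(\mathcal B^c)\le C\,\Gamma^{-c/\varepsilon}$.

*Part 2.* Let $\nu$ be uniform on the disc inscribed in both squares, and let $Q_i=\Gamma^{-1}P_i+(1-\Gamma^{-1})\nu$. Then $\Gamma^{-1}\le dQ_i/dP_i\le4/\pi\le\Gamma$, and $\mathrm{TV}(Q_0,Q_1)=\mathrm{TV}(P_0,P_1)/\Gamma\le C\varepsilon/\Gamma$. ∎

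### A.4 Proof of Lemma 1

*Part 1.* We first show that, for a sufficiently large power of two $\ell$, the polynomial
$$\mathbb E_{P_Z}\langle w,Z\rangle^{4\ell}-2(1+\eta)^{-\ell}\psi(w)^\ell \tag{7}$$
is a nonnegative combination of squared monomials.

By symmetry, only monomials $\prod_jw_j^{2a_j}$ with $\sum_ja_j=2\ell$ occur. Fix one, let $r$ be the number of nonzero $a_j$, and put
$$N_a=\frac{(4\ell)!}{\prod_j(2a_j)!},\qquad M_a=\frac{(2\ell)!}{\prod_ja_j!}.$$
These count the words with letter counts $2a$ and $a$, respectively. Concatenating two words gives $N_a\ge M_a^2$. Arranging the letters in blocks gives $M_a\ge r!$.

For any $s\in(0,1)$, the coefficient of our monomial in the first term of (7) is at least
$$N_a\,\varphi(s)^r(1-s)^{4\ell}.$$
The polynomial $\psi=\sum_jw_j^4+3\sum_{j\ne k}w_j^2w_k^2$ enumerates the four-letter words with even letter counts. So the coefficient in $\psi^\ell$ is at most $N_a$. It is also at most $3^\ell M_a$, because $\psi\le3\|w\|^4$ coefficientwise. With $\lambda=\varphi(s)^{-1/s}$, it is therefore at most
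$$N_a\min\{1,3^\ell/r!\}\le N_a(3^\ell/r!)^s\le N_a\,3^{s\ell}\varphi(s)^re^{s\lambda},$$
where we used $\lambda^r/r!\le e^\lambda$.

The ratio of the two coefficients is thus at least $((1-s)^43^{-s})^\ell e^{-s\lambda}$. Choose $s$ with $(1-s)^43^{-s}>(1+\eta)^{-1}$, and then choose $\ell$ large. This proves the claim about (7).

Now let $R_i=(dP_Z/dQ_Z)(z_i)\le\Lambda$. By Chebyshev's inequality, for polynomial $n$, with probability at least $1-\beta/4$,
$$\Big\|\frac{\sum_iR_i\,z_i^{\otimes4\ell}}{\sum_iR_i}-\mathbb E_{P_Z}Z^{\otimes4\ell}\Big\|_F\le(1+\eta)^{-\ell}.$$
Average the constraints (2) with the weights $R_i$, and view the error tensor as a quadratic form in $w^{\otimes2\ell}$. This gives
$$1\ge2(1+\eta)^{-\ell}\,\tilde{\mathbb E}\psi^\ell-(1+\eta)^{-\ell}\,\tilde{\mathbb E}\|w\|^{4\ell}\ge(1+\eta)^{-\ell}\,\tilde{\mathbb E}\psi^\ell . \tag{8}$$
The last step holds because $\psi^\ell-\|w\|^{4\ell}$ is a nonnegative combination of squared monomials. Repeated use of Cauchy–Schwarz gives $(\tilde{\mathbb E}\psi)^\ell\le\tilde{\mathbb E}\psi^\ell$, which proves part 1.

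*Part 2.* This class has VC dimension $O(d)$, and $1/\rho$ is polynomial. So the statement holds with probability at least $1-\beta/4$ for polynomial $n$ [19].

*Part 3.* For a unit vector $y$, the variable $\langle y,Z\rangle$ is symmetric under $P_Z$. Its second moment is at least $\sigma^2$ and its fourth moment is at most $3$. The Paley–Zygmund inequality gives $P_Z(\langle y,Z\rangle\ge c_0)\ge\sigma^4/12$.

We may assume $w_j\ge0$. By independence under $P_Z$,
$$Q_Z\big(Z_j\ge1-t,\ \langle w_{-j},Z_{-j}\rangle\ge c_0\|w_{-j}\|\big)\ge\frac{\varphi(t)\sigma^4}{12\Lambda}>\rho .$$
By part 2, this event contains a sample point. This gives the first inequality in (3). The second follows from $c_0\le1-t$. ∎

### A.5 Proof of Lemma 2

*Choice of basis.* Changing the basis $V$ changes $VJ$ only by an orthogonal factor on the right, and Steps 3–6 are invariant under such a factor. So we may choose $V$ freely. Index $\mathbb R^m$ by $[d]\setminus F$.

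The matrix with rows $\mathcal W$ is within $\sqrt d\,\varepsilon$, in operator norm, of the matrix with rows $\pm e_j$, $j\in F$. Hence we can choose $V$ so that its rows outside $F$ form $I_m$ and its rows in $F$ form a matrix of norm at most $2\sqrt d\,\varepsilon$. In particular, $V^\top e_j=e_j$ for $j\notin F$.

The coefficients of $\psi(V^\top w)-\psi(w_{[d]\setminus F})$ have total absolute value at most $\mathrm{poly}(d)\,\varepsilon$. For admissible $\tilde{\mathbb E}$, every fourth moment of $w$ is at most $\tilde{\mathbb E}\|w\|^4\le2$ in absolute value. Also, $\tilde{\mathbb E}\psi(w_{[d]\setminus F})\le\tilde{\mathbb E}\psi(w)$. By Lemma 1 and our bound on $\varepsilon$,
$$\tilde{\mathbb E}\psi(v)\le1+2\eta,\qquad\text{and hence}\qquad\tilde{\mathbb E}\|v\|^2\le1+\eta. \tag{9}$$

*Step 2.* The uniform distribution on $\{e_j:j\notin F\}$ is admissible and gives the matrix $I$. So the optimal $N$ is invertible, and the derivative of $\log\det$ at $N$ in the direction $I-N$ is nonpositive. This says $\operatorname{tr}N^{-1}\le m$. By (9), $\operatorname{tr}N\le(1+\eta)m$. Since $|\lambda^{-1/2}-1|\le|\lambda^{-1/2}-\lambda^{1/2}|$ for $\lambda>0$,
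$$\|J-I\|_F^2\le\operatorname{tr}(N+N^{-1}-2I)\le\eta m. \tag{10}$$

*Step 3.* The uniform distribution on the pairs $(e_j,e_j)$, $j\notin F$, is feasible. Its value is $\operatorname{tr}J/m\ge1-\sqrt\eta$. For the optimizer, Cauchy–Schwarz and (9)–(10) give
$$\tilde{\mathbb E}\langle(J-I)b,v\rangle\le\big(\|J-I\|_F^2/m\big)^{1/2}(1+\eta)^{1/2}\le2\sqrt\eta .$$
Thus $\tilde{\mathbb E}\langle b,v\rangle\ge1-3\sqrt\eta$. By Cauchy–Schwarz again, $\tilde{\mathbb E}\langle b,v\rangle^2\ge1-6\sqrt\eta$ and $\tilde{\mathbb E}\|v\|^4\ge1-12\sqrt\eta$. Together with (9), this yields
$$\tilde{\mathbb E}\sum_{j\ne k}v_j^2v_k^2\le7\sqrt\eta,\qquad \tilde{\mathbb E}\|bb^\top-vv^\top\|_F^2=\tilde{\mathbb E}\big[1+\|v\|^4-2\langle b,v\rangle^2\big]\le14\sqrt\eta .$$
Applying $x^2\le2y^2+2(x-y)^2$ to the off-diagonal entries gives $\tilde{\mathbb E}\sum_jb_j^4\ge1-42\sqrt\eta$.

View $T$ as a positive semidefinite operator on matrices. Its trace is $m$. Its norm is at most one, because
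$$\langle G,T(G)\rangle=m\,\tilde{\mathbb E}(b^\top Gb)^2\le m\,\tilde{\mathbb E}\|Gb\|^2=\|G\|_F^2 .$$
So $\|T\|_F^2\le m$. For $T^*=\sum_je_j^{\otimes4}$, we obtain
$$\|T-T^*\|_F^2\le2m-2m(1-42\sqrt\eta)=\delta^4m/4. \tag{11}$$

*Step 4.* Call $j$ *good* if $\|T(e_je_j^\top)-e_je_j^\top\|_F\le\delta$. By (11), at least $m/2$ indices are good.

Let $x$ be a unit vector and $H$ a third-order tensor with $\|H\|_F=1$. Cauchy–Schwarz gives $m\,\tilde{\mathbb E}\langle H,b^{\otimes3}\rangle^2\le m\,\tilde{\mathbb E}\|H(b,\cdot,\cdot)\|_F^2=1$. Since also $m\,\tilde{\mathbb E}\langle x,b\rangle^2=1$, we get $\langle T,x\otimes H\rangle\le1$. Equivalently,
$$\sum_{j,k}T(e_je_k^\top)^2\preceq I.$$
For symmetric $m\times m$ matrices with $\sum_kB_k^2\preceq I$ and independent standard Gaussians $g_k$, we have $\mathbb E\|\sum_kg_kB_k\|\le\sqrt{2\log(2m)}$ [18, Theorem 4.1.1]. This bound therefore applies to $T(G)$.

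Fix a good $j$ and write $G=g\,e_je_j^\top+G'$, where $g=G_{jj}$ is independent of $G'$. By Jensen's inequality, the same bound applies to $T(G')$. So, with probability at least $(2m)^{-O(1/\delta^2)}$,
$$\|T(G')\|\le2\sqrt{2\log(2m)}\le\delta g .$$
On this event, $\|T(G)/g-e_je_j^\top\|\le2\delta$. The component of the top eigenvector orthogonal to $e_j$ then has norm at most $2\delta/(1-2\delta)$, so the eigenvector is within $4\delta$ of $\pm e_j$. With probability at least $1-\beta/(2d)$, every good $j$ receives such a candidate.

*Step 5.* We claim that the loop ends with $|O|>\delta^2m/2$. Suppose not. The squared norms of the projections of the $e_j$ onto $\operatorname{span}O$ sum to $|O|$. So some good $e_j$ has a projection of norm at most $\delta$.

The projection of its candidate onto $O^\perp$ is then within $5\delta$ of $\pm e_j$, and the normalized projection $o$ is within $10\delta$. Since $T$ has operator norm at most one, $o\mapsto\langle T,o^{\otimes4}\rangle$ is $4$-Lipschitz on the sphere. Thus $\langle T,o^{\otimes4}\rangle\ge1-\delta-40\delta$, and the loop would continue. This proves the claim.

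The set $O$ is orthonormal, so (10) and (11) imply
$$\sum_{o\in O}\Big(\langle T-T^*,o^{\otimes4}\rangle^2+\|(J-I)o\|^2\Big)\le\delta^4m/2 .$$
Hence some $o\in O$ has both terms at most $\delta^2$. For this vector, $\|o\|_\infty^2\ge\sum_jo_j^4\ge1-42\delta$. So $o$ is within $\sqrt{84\delta}$ of some $\pm e_j$ with $j\notin F$, and $Jo$ is within $10\sqrt\delta=c_0/8$ of it. Finally, $VJo$ is within $c_0/8+4\sqrt d\,\varepsilon\le c_0/4$ of $\pm e_j$. ∎

### A.6 Proof of Lemma 3

*Part 1.* By symmetry, assume $\|u-e_j\|\le c_0/4$. Let $w$ be a solution, and put $\tau=1-(1-t)w_j$. By (3), $\tau\ge0$ and $\|w_{-j}\|\le\tau/c_0$. Since $e_j$ is feasible,
$$0\le\langle u,w-e_j\rangle\le u_j\,\frac{t-\tau}{1-t}+\frac\tau4 .$$
As $u_j\ge1/2$, this forces $\tau\le2t$. Hence $\|w-e_j\|\le2t+2t/c_0\le4t/c_0$.

It follows that $\mathcal I$ contains every $i$ with $z_{ij}\ge1-t$. These points have frequency at least $\varphi(t)/\Lambda-\rho$, which gives (T1). By (3), their symmetric convex hull contains the ball of radius $c_0$. Since $\|z_i\|\le\sqrt d$, this gives (T2).

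*Part 2.* The law $P_Z$ is invariant under sign changes of coordinates, so we may assume $w\ge0$. By (3), all $w_k\le2$. Let
$$\mathcal S=\{z:1-\theta\le\langle w,z\rangle\le1\}.$$
Feasibility, (T1), part 2 of Lemma 1, and the symmetry of $P_Z$ give
$$P_Z(\langle w,Z\rangle>1)\le\Lambda\rho,\qquad P_Z(\mathcal S)\ge\frac1{2\Lambda}\Big(\frac{\varphi(t)}{2\Lambda}-2\rho\Big)\ge\frac{\varphi(t)}{8\Lambda^2}. \tag{12}$$

We claim that $\|w\|_1\le1+3d\theta$. Otherwise, every $z\in\mathcal S$ has a coordinate $k$ with $w_k(1-z_k)>3\theta$. One fixed $k$ works on a subset of $\mathcal S$ of probability at least $P_Z(\mathcal S)/d$.

Resample coordinate $k$ independently, which preserves $P_Z$. With probability at least $\varphi(t)$, the new value is at least $1-t$. On our subset, $\langle w,z\rangle$ then increases by more than $3\theta-2t>\theta$. Hence
$$P_Z(\langle w,Z\rangle>1)\ge\frac{\varphi(t)^2}{8\Lambda^2d}>\Lambda\rho,$$
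contradicting (12). This proves the claim.

For $i\in\mathcal I$, choose the sign of $z=\pm z_i$ so that $z\in\mathcal S$. The claim gives $\sum_kw_k(1-z_k)\le4d\theta$. Suppose that two coordinates $w_j,w_k$ are at least $\gamma>0$. Then $|z_{ij}-z_{ik}|\le4d\theta/\gamma$ for all $i\in\mathcal I$. By (T2) and (3),
$$c_0\le\max_{i\le n}|\langle e_j-e_k,z_i\rangle|\le\frac{4d^{3/2}\theta}{\gamma c_0}.$$
So all coordinates except the largest one, $w_j$, are at most $\gamma_0=4d^{3/2}\theta/c_0^2$. Also $\|w\|_1\ge1-\theta$, since $\mathcal I$ is nonempty. Therefore
$$\|w-e_j\|\le\big|\|w\|_1-1\big|+2\sum_{k\ne j}w_k\le3d\theta+2d\gamma_0\le\frac{55d^3t}{c_0^3}=\varepsilon .\qquad∎$$

### A.7 Proof of Theorem 3

*Correctness.* Condition on a regular sample. We show by induction that $\mathcal W$ consists of vectors within $\varepsilon$ of $\pm e_j$ for distinct $j$.

By part 2 of Lemma 3, every accepted vector is within $\varepsilon$ of some $\pm e_j$. If $j$ has already been found, the quantity in (T3) is at most $2\sqrt d\,\varepsilon<c_0/2$ for some $\hat w$ and sign. If $j$ is new, (3) shows that it is always at least $c_0(\sqrt2-2\varepsilon)\ge c_0/2$. So (T3) accepts exactly the new indices.

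By Lemma 2 and part 1 of Lemma 3, some vector passes all three tests with probability at least $1-\beta/(2d)$. A union bound over Lemma 1 and the $d$ rounds gives success probability at least $1-\beta$.

*Running time.* The constants $\ell$ and $\delta$ depend only on $\kappa$ and $\alpha$. So the algorithm solves polynomially many linear, semidefinite, and log-determinant programs of polynomial size.

We analyzed exact optimizers, but inverse-polynomial precision suffices. Optimality was used only for the bound on $\operatorname{tr}N^{-1}$, the value in Step 3, and the inequality $\langle u,w-e_j\rangle\ge0$. Each of these, as well as the eigenvector computation, tolerates an inverse-polynomial error after adjusting absolute constants.

It remains to check that the programs are well conditioned. By (3), the empirical second-moment matrix of the $z_i$ lies between $(c_0^2/n)I$ and $dI$. Whitening the data once therefore makes $A$ polynomially conditioned. By (8) and $\|b\|^2=1$, the feasible moment sequences are then polynomially bounded. A Gaussian $w$ of inverse-polynomial variance, with an independent $b$ uniform on the sphere, gives a relative interior point with inverse-polynomial margin. The ellipsoid method thus reaches the required precision in polynomial time. ∎
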